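# Convergence of ADMM-RLS under linear consensus: a short proof

Claude

*Autonomous unpublished manuscript*

**Keywords:** Estimation algorithms; Collaborative systems; Alternating Direction Method of Multipliers; Recursive least squares

**Abstract.** ADMM-RLS lets cloud-connected devices estimate local and shared parameters together. Its main guarantee, due to Breschi, Bemporad and Kolmanovsky, holds at a fixed time instant for linear consensus constraints and closed convex parameter ranges, provided that the Lagrangian has a saddle point. It states that the Lagrangian gap of the averaged iterates is $O(1/k)$, that the iterates are bounded, and that residuals and objective converge. We give a short proof of the whole statement, with the same constant and arbitrary initial values. Once the saddle point is moved to the origin, one elementary inequality applies to both halves of an iteration. The squared norm left by the first half is exactly the one consumed by the second, so no cross term has to be handled.

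## 1. Introduction

Devices of the same type often share some of their parameters, and a connection to the cloud allows them to pool their data. Breschi, Bemporad, and Kolmanovsky (2020) do so by coupling on-board Recursive Least Squares (RLS) with the Alternating Direction Method of Multipliers (ADMM). Their central theoretical result has two parts: an ergodic rate (their Proposition 1), and boundedness with residual and objective convergence (their Proposition 2). After two preparatory lemmas, they prove the first part along the lines of Wei and Ozdaglar (2012). The second takes a separate Lyapunov argument, modeled on Boyd, Parikh, Chu, Peleato, and Eckstein (2011).

The analysis of ADMM goes back to Gabay and Mercier (1976), and the later arguments closest to ours fall into two groups. The first bounds the Lagrangian gap through optimality conditions, as in He and Yuan (2012). The shortest such proof we know is that of Lu and Yang (2023). They order the updates cyclically, verify that the scheme is a proximal point method in a seminorm given by a block matrix, and conclude with a four-line estimate. Their result concerns averaged iterates only.

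The second group studies the equivalent Douglas–Rachford method (Lions & Mercier, 1979). Svaiter (2011; 2018, Lemma 3.1) shows that the primal–dual distance to a solution decreases. Bauschke and Moursi (2016, Theorem 2.7) express the decrease as an identity, passing through the same intermediate variable that we use. These results concern monotone operators and involve no function values. Davis and Yin (2014) recover the latter through further inequalities and a conversion from the dual problem.

Here both parts follow from two applications of a single inequality, a special case of the three-point property of proximal steps (Chen & Teboulle, 1993) that we prove in three lines. Neither that property nor the resulting one-step estimate is new: the estimate is (A.5) in Breschi et al. (2020), and without its gap term it is Svaiter's inequality. Our contribution is the derivation, which needs no subgradients, dual problem, auxiliary metric or reordering of the updates. Beyond elementary convexity, we use only the fact that the projection onto a nonempty closed convex set is 1-Lipschitz (Bauschke & Combettes, 2011, Chapter 4).

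Section 2 recalls the estimation problem. Section 3 contains the algorithm, its analysis and an example, and Section 4 concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$, the transpose of $A$ is $A'$, and $\operatorname{col}_n(\cdot)$ stacks its arguments over $n=1,\dots,N$. We write $\mathcal P_{\mathcal C}$ for the projection onto $\mathcal C$, and $\iota_{\mathcal C}$ for the function equal to $0$ on $\mathcal C$ and to $+\infty$ elsewhere.

## 2. Problem statement

Each of $N$ agents collects data $y_n(\tau)=X_n(\tau)'\theta_n^o+e_n(\tau)$, where $X_n$ is a regressor, $e_n$ is noise and $\theta_n^o\in\mathbb R^{n_\theta}$ is unknown. Its cost at time $t$ is

$$f_n(\theta_n)=\frac12\sum_{\tau=1}^t\|y_n(\tau)-X_n(\tau)'\theta_n\|^2. \tag{1}$$

The parameter ranges $\mathcal C_n$ are nonempty, closed and convex, so that projections onto them are defined. A matrix $P\in\mathbb R^{n_g\times n_\theta}$ links the local parameters to the global vector $\theta^g$. The estimation problem is

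$$\begin{aligned}
\text{minimize}\quad & p(\theta,z)=\sum_{n=1}^N\big[f_n(\theta_n)+\iota_{\mathcal C_n}(z_n)\big]\\
\text{s.t.}\quad & \varepsilon_{n,1}:=\theta_n-z_n=0,\qquad \varepsilon_{n,2}:=P\theta_n-\theta^g=0,\qquad n=1,\dots,N.
\end{aligned} \tag{2}$$

## 3. Linear consensus constraints

For penalties $\rho_1,\rho_2>0$, the Lagrangian of (2) and its augmented version are

$$\mathcal L^o(\theta,z,\theta^g,\delta)=p(\theta,z)+\sum_{n,i}\delta_{n,i}'\varepsilon_{n,i},\qquad
\mathcal L=\mathcal L^o+\sum_{n,i}\frac{\rho_i}{2}\|\varepsilon_{n,i}\|^2. \tag{3}$$

Starting from arbitrary $z^0,\hat\theta^{g,0},\delta^0$, ADMM-RLS computes

$$\hat\theta^{k+1}=\operatorname*{argmin}_\theta\ \mathcal L(\theta,z^k,\hat\theta^{g,k},\delta^k), \tag{4a}$$

$$z_n^{k+1}=\mathcal P_{\mathcal C_n}\Big(\hat\theta_n^{k+1}+\frac{\delta_{n,1}^k}{\rho_1}\Big),\qquad
\hat\theta^{g,k+1}=\frac1N\sum_{n=1}^N\Big(P\hat\theta_n^{k+1}+\frac{\delta_{n,2}^k}{\rho_2}\Big), \tag{4b}$$

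$$\delta_{n,i}^{k+1}=\delta_{n,i}^k+\rho_i\varepsilon_{n,i}^{k+1},\qquad i=1,2, \tag{4c}$$

where $\varepsilon_{n,i}^k$ are the residuals of the $k$th iterate. The RLS recursions serve to evaluate (4a). Completing squares shows that (4b) minimizes $\mathcal L(\hat\theta^{k+1},z,\theta^g,\delta^k)$ jointly over $(z,\theta^g)$.

### 3.1. Convergence analysis

#### 3.1.1. On the iterates at a fixed time

We fix $t$ and make one assumption.

**Assumption 1.** There is a point $(\theta^\star,z^\star,\theta^{g\star},\delta^\star)$ such that, for all $\theta,z,\theta^g,\delta$,

$$\mathcal L^o(\theta^\star,z^\star,\theta^{g\star},\delta)\le\mathcal L^o(\theta^\star,z^\star,\theta^{g\star},\delta^\star)\le\mathcal L^o(\theta,z,\theta^g,\delta^\star).$$

By the second inequality the middle term is finite, so $z_n^\star\in\mathcal C_n$. By the first, the residuals vanish at the saddle point. The middle term thus equals $p^\star=\sum_nf_n(\theta_n^\star)$, and the *gap*

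$$d(\theta,z,\theta^g)=\mathcal L^o(\theta,z,\theta^g,\delta^\star)-p^\star$$

is convex and nonnegative. We denote by $d^k$ and $p^k$ the values of $d$ and $p$ at the $k$th iterate, and set

$$V^k=\rho_2\|\hat\theta^{g,k}-\theta^{g\star}\|^2+\frac1N\sum_{n=1}^N\Big[\rho_1\|z_n^k-z_n^\star\|^2+\sum_{i=1}^2\frac1{\rho_i}\|\delta_{n,i}^k-\delta_{n,i}^\star\|^2\Big].$$

**Remark 1.** Breschi et al. (2020) also assume that $V^0$ is finite. This holds for every initialization. ■

We move the saddle point to the origin and absorb the penalties by setting

$$\begin{aligned}
x&=\operatorname{col}_n(\theta_n-\theta_n^\star), &
v&=\operatorname{col}_n\big(\sqrt{\rho_1}(z_n-z_n^\star),\ \sqrt{\rho_2}(\theta^g-\theta^{g\star})\big),\\
c&=\operatorname{col}_n\big(\delta^\star_{n,1}/\sqrt{\rho_1},\ \delta^\star_{n,2}/\sqrt{\rho_2}\big), &
u&=\operatorname{col}_n\big(\delta_{n,1}/\sqrt{\rho_1},\ \delta_{n,2}/\sqrt{\rho_2}\big)-c.
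\end{aligned}$$

With $Ax=\operatorname{col}_n(\sqrt{\rho_1}x_n,\sqrt{\rho_2}Px_n)$, we have

$$Ax-v=\operatorname{col}_n(\sqrt{\rho_1}\varepsilon_{n,1},\sqrt{\rho_2}\varepsilon_{n,2}),\qquad NV^k=\|u^k\|^2+\|v^k\|^2. \tag{5}$$

As each $z_n$ ranges over $\mathcal C_n$ and $\theta^g$ over $\mathbb R^{n_g}$, the vector $v$ ranges over a closed convex set $\mathcal K$ containing $0$. The functions

$$\Phi(x)=\sum_{n=1}^Nf_n(\theta_n^\star+x_n)-p^\star+c'Ax,\qquad \Psi(v)=\iota_{\mathcal K}(v)-c'v$$

are therefore convex and vanish at the origin. By (3) and (5),

$$d=\Phi(x)+\Psi(v),\qquad \mathcal L=p^\star+d+u'(Ax-v)+\tfrac12\|Ax-v\|^2 .$$

With $s^{k+1}=Ax^{k+1}+u^k$, iteration (4) becomes

$$x^{k+1}=\operatorname*{argmin}_x\ 2\Phi(x)+2(u^k)'Ax+\|Ax-v^k\|^2, \tag{6a}$$

$$v^{k+1}=\operatorname*{argmin}_v\ 2\Psi(v)+\|v-s^{k+1}\|^2=\mathcal P_{\mathcal K}(s^{k+1}+c), \tag{6b}$$

$$u^{k+1}=s^{k+1}-v^{k+1}. \tag{6c}$$

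The next lemma covers both minimizations.

**Lemma 1.** *Let $h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be convex with $h(0)=0$, let $M$ be a matrix and let $b$ be a vector. If $w$ minimizes $h(w)+\|Mw-b\|^2$, then*

$$h(w)+\|Mw\|^2+\|Mw-b\|^2\le\|b\|^2 .$$

**Proof.** Comparison with $0$ shows that $h(w)$ is finite. Let $q(\lambda)=\lambda h(w)+\|\lambda Mw-b\|^2$. For $\lambda\in[0,1]$ we have $\lambda h(w)\ge h(\lambda w)$, so $q(\lambda)\ge q(1)$ by minimality of $w$. Hence

$$0\ge\frac{dq}{d\lambda}(1)=h(w)+2(Mw)'(Mw-b)=h(w)+\|Mw\|^2+\|Mw-b\|^2-\|b\|^2.\qquad\square$$

**Lemma 2.** *Under Assumption 1, for every $k\ge1$,*

$$NV^k+\sum_{j=1}^k\Big(2d^j+\|Ax^j-v^{j-1}\|^2\Big)\le NV^0. \tag{7}$$

**Proof.** Let $j\ge1$. Apply Lemma 1 to (6a), with $h(x)=2\Phi(x)+2(u^{j-1})'Ax$, $M=A$ and $b=v^{j-1}$. Adding $\|u^{j-1}\|^2$ to both sides completes the square $\|s^j\|^2$ and gives

$$2\Phi(x^j)+\|s^j\|^2+\|Ax^j-v^{j-1}\|^2\le\|u^{j-1}\|^2+\|v^{j-1}\|^2. \tag{8a}$$

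Apply Lemma 1 to (6b), with $h=2\Psi$, $M=I$ and $b=s^j$. By (6c),

$$2\Psi(v^j)+\|v^j\|^2+\|u^j\|^2\le\|s^j\|^2. \tag{8b}$$

Add (8a) and (8b), cancel $\|s^j\|^2$, and sum over $j=1,\dots,k$. □

Both parts of the convergence theorem of Breschi et al. (2020) are consequences of (7).

**Proposition 1.** *Under Assumption 1, for every $k\ge1$ the averages $\bar\theta^k,\bar z^k,\bar\theta^{g,k}$ of iterates $1,\dots,k$ of (4) satisfy*

$$0\le\mathcal L^o(\bar\theta^k,\bar z^k,\bar\theta^{g,k},\delta^\star)-\mathcal L^o(\theta^\star,z^\star,\theta^{g\star},\delta^\star)\le\frac{NV^0}{2k}. \tag{9}$$

**Proof.** See Appendix A. □

**Proposition 2.** *Under Assumption 1,*

*(i) the sequences $\hat\theta_n^k$, $z_n^k$, $\hat\theta^{g,k}$, $\delta_{n,1}^k$, $\delta_{n,2}^k$ generated by (4) are bounded;*

*(ii) as $k\to\infty$, we have $\hat\theta_n^k-z_n^k\to0$ and $P\hat\theta_n^k-\hat\theta^{g,k}\to0$ for every $n$, and $p^k\to p^\star$.*

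**Proof.** See Appendix B. □

**Remark 2.** The usual proofs first add the optimality conditions of the two minimizations. This leaves an inner product coupling the two blocks and another coming from the multiplier update, and these must then be rearranged into telescoping squares. In Lu and Yang (2023) the block matrix does this work. In (8) neither term arises: each half-step is already an inequality between squares, and the multiplier update only names the remainder $s^j-v^j$. The saving does not come from the quadratic form of (1), since the proof holds unchanged for any convex $f_n:\mathbb R^{n_\theta}\to\mathbb R$. ■

#### 3.1.2. On the local estimates over time

Breschi et al. (2020) also study a separate question, the dependence of the estimates on $t$. We do not revisit their finite-time bound (their Proposition 3). Consistency (their Proposition 4) has a direct proof under two conditions that we make explicit. Their argument inverts the limit $R_n$ below, so we require it to be nonsingular. It also needs control of the iterates as $t$ grows, which we impose on the initial values only.

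**Proposition 3.** *Let $\mathcal X_n(t)=\sum_{\tau\le t}X_n(\tau)X_n(\tau)'$. Suppose that, for every $n$, $\mathcal X_n(t)/t\to R_n$ with $R_n$ nonsingular, and $\frac1t\sum_{\tau\le t}X_n(\tau)e_n(\tau)\to0$. If the initial values used at time $t$ are $o(t)$, for instance bounded, then $\hat\theta_n^k(t)\to\theta_n^o$ as $t\to\infty$ for each fixed $k\ge1$.*

**Proof.** Put $S=\rho_1I+\rho_2P'P$ and $\xi_n^k=\rho_1z_n^k-\delta_{n,1}^k+P'(\rho_2\hat\theta^{g,k}-\delta_{n,2}^k)$. The normal equations of (4a) read

$$\big(\mathcal X_n(t)+S\big)\big(\hat\theta_n^{k+1}-\theta_n^o\big)=\sum_{\tau\le t}X_n(\tau)e_n(\tau)+\xi_n^k-S\theta_n^o .$$

If $z^k,\hat\theta^{g,k},\delta^k$ are $o(t)$, division by $t$ gives $\hat\theta_n^{k+1}\to\theta_n^o$. The maps in (4b)–(4c) are Lipschitz and independent of $t$, so $z^{k+1},\hat\theta^{g,k+1},\delta^{k+1}$ are $o(t)$ too. Induction on $k$ completes the proof. □

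### 3.2. Example: tightness of the constant

Take one scalar agent with $P=0$, $\mathcal C_1=[0,\infty)$, $\rho_1=\rho_2=1$ and $f_1(\theta)=\frac12(\sigma\theta+1/\sigma)^2$, where $\sigma>0$. A saddle point has $\delta_{1,1}^\star=-1$ and all other entries zero, and $d=\frac12\sigma^2\theta^2+z$ for $z\ge0$.

Start at this saddle point, except that $z^0=k$, so that $V^0=k^2$. Step (4a) is $(1+\sigma^2)\hat\theta^{j+1}=z^j-\delta_{1,1}^j-1$. As $\sigma\to0$, induction gives $z^j\to k-j$ and $\delta_{1,1}^j\to0$ for $j=1,\dots,k$. The gap in (9) then tends to $(k-1)/2$, while the bound equals $k/2$. Hence the factor $1/2$ in (9) cannot be replaced by a smaller constant valid for all data and all $k$.

## 4. Conclusion

For linear consensus constraints and closed convex ranges, and given a saddle point, the ergodic rate and the convergence properties of ADMM-RLS at a fixed time follow from one inequality applied twice. Nonlinear consensus constraints remain outside the argument, because the gap then need not split into convex functions.

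## Appendix A. Proof of Proposition 1

The middle term of (9) is $d(\bar\theta^k,\bar z^k,\bar\theta^{g,k})$, which is nonnegative. By convexity it is at most $\frac1k\sum_{j=1}^kd^j$, and by (7) this is at most $NV^0/(2k)$. □

## Appendix B. Proof of Proposition 2

All terms in (7) are nonnegative. Thus $u^k$ and $v^k$ are bounded, $d^k\to0$ and $Ax^{k+1}-v^k\to0$. Since $\sqrt{\rho_1}\|x\|\le\|Ax\|$, the sequence $x^k$ is bounded too, which proves (i).

We pass to the residuals as in Svaiter (2018). For $k\ge1$ we have $s^k=u^k+v^k$, so $s^{k+1}-s^k=Ax^{k+1}-v^k\to0$. The projection in (6b) is 1-Lipschitz, hence $v^{k+1}-v^k\to0$, and therefore $Ax^k-v^k\to0$. By (5), both residuals tend to zero. Finally,

$$p^k-p^\star=d^k-c'(Ax^k-v^k)\to0.\qquad\square$$
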